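# Running maxima of random double arrays along optimally growing windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangular observation window in a double array can be enlarged by a row or by a column. The article studies how far these choices can reduce the almost sure fluctuations of the running maximum. For i.i.d. arrays, convergence in probability of the centered maxima implies almost sure convergence along a suitable exhausting path of windows. For independent $\varphi$-subgaussian arrays with bounded norms, the positive parts of the centered maxima tend to zero along such a path, with no integral condition on $\varphi$. Each step of the path looks ahead only by a polylogarithmic factor. For continuous i.i.d. arrays, transformed to the exponential scale, the iterated logarithm term is then replaced by a bounded one, and the optimal upper limit is a universal constant in $[0,\ln 27]$. With bounded look-ahead the term can only be halved, and a greedy rule achieves this.

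## 1 Introduction

The subject of this article is the gap between weak and strong laws for maxima. Gnedenko [10] characterized the i.i.d. sequences whose centered maxima converge in probability. Almost sure convergence requires more, see Barndorff-Nielsen [3] and Resnick and Tomkins [17]. The reason is that the maximum occasionally overshoots its typical value by an iterated logarithm term, as in the Gaussian law of Pickands [16]. Accordingly, the convergence theorem for $\varphi$-subgaussian sequences in [9] contains an integral condition on $\varphi$.

Let $\{X_{k,n},\,k,n\ge1\}$ be a double array. For $z=(m,j)$ put
$$|z|=mj,\qquad M_z=\max_{k\le m,\ n\le j}X_{k,n},\qquad Y_z=M_z-a_{|z|},$$
where $a_t$ are constants. Al Hayek, Donhauzer, Giuliano, Olenko and Volodin [1] gave tail and integral conditions under which $Y_z\to0$ a.s. as $m\vee j\to\infty$. They illustrated the convergence on two fixed sets of windows. Relative stability of multi-indexed maxima was studied by Li [14], and almost sure limit theorems for logarithmic averages by Pereira and Tan [15].

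These results concern either all windows or windows fixed in advance. Unlike a sequence, however, an array offers a choice at every step. *Can the window be grown, one row or column at a time, so that the overshoots never occur?* We have not found this question in the literature.

Theorem 1 gives a positive answer for independent arrays, and Theorems 2–4 show what is needed to achieve it. Suppose that the array is i.i.d. with a continuous distribution function $F$, and set
$$\xi_z=-\ln\big(1-F(M_z)\big)-\ln|z|. \tag{1}$$
Then the following values hold almost surely. The first two follow from classical tests.

| Windows | $\limsup\ \xi_z/\ln\ln\lvert z\rvert$ |
|---|---|
| all windows | $2$ |
| any path without look-ahead | $1$ |
| the best path with bounded look-ahead | $1/2$ |
| infimum over paths with side ratio eventually at most $(\ln\lvert z\rvert)^\beta$, $\beta>0$ | $(1-\beta)^+$ |
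| the path of Theorem 1 | $0$, and $\xi_z$ is bounded |

Compared with the known results, the new features are:

- for i.i.d. arrays, convergence in probability alone gives almost sure convergence along a path that skips no row and no column;
- for independent $\varphi$-subgaussian arrays with bounded norms, $Y_z^+\to0$ along a path for every Orlicz $N$-function $\varphi$;
- for i.i.d. arrays, an exact series test describes all upper bounds attainable with bounded look-ahead.

The results complement Theorem 1 of [1] and do not contain it, since that theorem covers all windows and allows dependence.

Several ideas come from other areas. The path is built as the boundary of a set defined by chains, whose expected number is then estimated. This is the method of Lipschitz percolation of Dirr, Dondl, Grimmett, Holroyd and Scheutzow [7], adapted here to obstacles of unbounded size. Paths without look-ahead are the optional increasing paths of Walsh [18]. The greedy rule is an instance of the power of two choices [2], and its series is the one in Kiefer's test for the second largest observation [13]. Iterated logarithms are also known to give way to constants at slow points of Brownian motion [6, 11] and at exceptional times of the dynamical discrete web [8].

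Section 2 contains definitions and earlier results. The path is constructed in Section 3. Section 4 proves the sharp rates, and Section 5 gives examples. The last section lists open problems.

Below, $\vee$ and $\wedge$ denote maximum and minimum, and $x^+=x\vee0$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Definitions and auxiliary results

Sites of $\mathbb N^2$ are written $z=(m,j)$ or $v=(k,n)$ and are ordered coordinatewise. The window of $z$ is $W(z)=\{v:v\le z\}$. Its side ratio is $\rho(z)=(m/j)\vee(j/m)$.

**Definition 1.** A *path* is a sequence $\gamma=(\gamma_i)_{i\ge0}$ with $\gamma_0=(1,1)$ and steps $(1,0)$ (right) or $(0,1)$ (up). It is *exhaustive* if both coordinates tend to infinity.

Every path satisfies $|\gamma_i|<|\gamma_{i+1}|\le2|\gamma_i|$.

**Definition 2.** Let $K:\mathbb N\to\mathbb N$ be non-decreasing. A random path has *look-ahead* $K$ if every event $\{\gamma_0=z_0,\dots,\gamma_{i+1}=z_{i+1}\}$ is determined by the variables in $W(K(|z_i|)\,z_i)$.

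The case $K\equiv1$ means no look-ahead, and includes all deterministic paths.

**Definition 3.** The *greedy path* steps right from $(m,j)$ if $\max_{n\le j}X_{m+1,n}\le\max_{k\le m}X_{k,j+1}$, and up otherwise.

Thus it adds the column or the row with the smaller maximum. It has look-ahead $K\equiv2$.

An Orlicz $N$-function is an even convex function $\varphi$, vanishing only at zero, such that $\varphi(x)/x$ tends to $0$ as $x\to0$ and to $\infty$ as $x\to\infty$. Its Young–Fenchel transform $\psi(x)=\sup_y(xy-\varphi(y))$ is again an $N$-function. One has $\psi(x)=\int_0^{|x|}q_\varphi(y)\,dy$, where $q_\varphi$ is non-decreasing and tends to infinity.

**Definition 4.** A centered variable $X$ is *$\varphi$-subgaussian* if
$$\tau_\varphi(X)=\inf\{a>0:\ Ee^{tX}\le e^{\varphi(at)}\text{ for all }t\in\mathbb R\}<\infty .$$

**Lemma 1** ([5, Lemma 4.3, p. 66]). *If $X$ is $\varphi$-subgaussian, then $P(X\ge x)\le\exp(-\psi(x/\tau_\varphi(X)))$ for $x>0$.*

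The next result is quoted only for comparison.

**Proposition 1** ([1, Theorem 1]). *Let $\tau_\varphi(X_v)\le g(\ln|v|)$, where $g$ is positive and non-decreasing, and let $a_t=g(\ln t)\psi^{-1}(\ln t)$. If*
$$\int_0^\infty\psi(x)q_\varphi(x)\exp\Big(-\frac{\varepsilon q_\varphi(x)}{g(\psi(x)+\ln2)}\Big)dx<\infty \tag{2}$$
*for all small $\varepsilon>0$, then $Y_z^+\to0$ a.s. as $m\vee j\to\infty$.*

**Remark 1.** For constant $g$, condition (2) is equivalent to $q_\varphi(x)/\ln x\to\infty$. Indeed, (2) makes the monotone function $e^{-\varepsilon q_\varphi}$ integrable, so $xe^{-\varepsilon q_\varphi(x)}\to0$ for all $\varepsilon>0$. The converse follows from $\psi(x)\le xq_\varphi(x)$.

**Proposition 2** (classical; see [4] and compare [1, Lemma 2]). *Let $u$ be non-decreasing and $p_t=P(X>u(t))\to0$. For an i.i.d. sequence of copies of $X$, the event $\{\max_{i\le t}X_i>u(t)\text{ i.o.}\}$ has probability $0$ or $1$ according as $\sum p_t$ converges or diverges. For an i.i.d. double array, the same holds for $\{M_z>u(|z|)\text{ i.o.}\}$ and the series $\sum p_t\ln t$.*

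In both cases the maxima exceed the boundary infinitely often (i.o.) exactly when the individual variables do, so the Borel–Cantelli lemmas apply.

## 3 On asymptotic behaviour of running maxima along a chosen path

In this section the variables $X_v$ are independent. We assume that there are constants $\lambda,\Lambda>0$, $t_0\ge1$ and non-decreasing functions $u,l$ on $[t_0,\infty)$ such that
$$P(X_v>u(t))\le\frac\lambda t,\qquad P(X_v\ge l(t))\ge\frac\Lambda t\qquad\text{for all }t\ge t_0\vee|v|. \tag{3}$$
The choice $l\equiv-\infty$ is allowed. We look for a path along which $l(|z|)\le M_z\le u(|z|)$.

The sites where these inequalities can fail will be covered by rectangles, called *obstacles*. Put
$$A_v=\sup\{t\ge t_0\vee|v|:\ X_v>u(t)\},\qquad \sup\emptyset=0 .$$
By (3),
$$P(A_v\ge t)\le\lambda/t\qquad\text{for }t\ge t_0\vee|v|. \tag{4}$$
Fix an integer $N\ge t_0\vee2$.

- If $v=(k,n)$, $k,n\ge N$ and $A_v>0$, then $[k,A_v/n]\times[n,A_v/k]$ is a *high obstacle*.
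- If $2^r,2^s\ge N$ and $X_v<l(2^{r+s+2})$ for all $v\in(2^{r-1},2^r]\times(2^{s-1},2^s]$, then $[2^r,2^{r+1}]\times[2^s,2^{s+1}]$ is a *low obstacle*.

Low obstacles occur independently of each other, each with probability at most $e^{-\Lambda/16}$. Every obstacle is determined by the variables in the window of its lower left corner.

**Lemma 2.** *Almost surely, $l(|z|)\le M_z\le u(|z|)$ for all but finitely many of the sites $z$ that lie in no obstacle and satisfy $\rho(z)\le|z|^{1/3}$.*

*Proof.* Such a site has $m\wedge j\ge|z|^{1/3}$ and $|z|\ge(m\vee j)^{3/2}$. Let $|z|$ be large, $2^r\le m<2^{r+1}$ and $2^s\le j<2^{s+1}$. The corresponding low obstacle is absent, so $M_z\ge l(2^{r+s+2})\ge l(|z|)$.

Suppose that $X_v>u(|z|)$ for some $v\le z$. Then $A_v\ge|z|$, so $m\le A_v/n$ and $j\le A_v/k$. Since $z$ lies in no obstacle, $k\wedge n<N$. Moreover, $A_v\ge(k\vee n)^{3/2}$. By (4) and the Borel–Cantelli lemma, only finitely many $v$ have these two properties. Their values $A_v$ are finite, which bounds $|z|$. ∎

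An obstacle $R=[k,k']\times[n,n']$ is *accessible* from $(x,y)\in[1,\infty)\times\mathbb N$ if $k\le x$ and $n'\ge y$. Its *exit* is $e(R)=(k'+1,n-1)$. A *chain* from $(x,y)$ is a list of distinct obstacles $R_1,\dots,R_d$, $d\ge1$, such that $R_1$ is accessible from $(x,y)$ and $R_{i+1}$ is accessible from $e(R_i)$. The *end* of the chain is $e(R_d)$.

Let $h:\mathbb N\to[1,\infty)$ be non-decreasing with $h(1)=1$, and let $T=\{(x,y):x\ge h(y)\}$. Let $S$ be the set of sites that lie in $T$ or start a chain ending in $T$.

Accessibility and membership in $T$ are preserved when $x$ increases and $y$ decreases. Therefore
$$S=\{(m,j):m\ge f(j)\}$$
for a non-decreasing integer-valued function $f$ with $1\le f\le\lceil h\rceil$.

**Lemma 3.** *Suppose that $f(j)\to\infty$ and that, from some step on, a path obeys the rule*
$$\text{step right from }(m,j)\iff(m+1,j)\notin S. \tag{5}$$
*Then all but finitely many of its sites lie in no obstacle and satisfy*
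$$f(j-1)-1\le m<f(j). \tag{6}$$

*Proof.* The path moves up until $m<f(j)$, and then right until $m=f(j)-1$. At this site (6) holds. Each step made according to (5) preserves (6).

Condition (6) says that $z\notin S$ and $z'=(m+1,j-1)\in S$. Suppose that $z$ lies in an obstacle $R$. Then $R$ is accessible from $z$, and $e(R)$ lies weakly to the right of and below $z'$.

If $z'\in T$, then $e(R)\in T$, so $z\in S$. Otherwise there is a chain from $z'$ ending in $T$, and it is also a chain from $e(R)$. Put $R$ in front of it or, if it already contains $R$, delete the obstacles preceding $R$. Again $z\in S$. Both cases are contradictory. ∎

It remains to show that chains rarely travel far. For $\theta,\eta>0$ with $\theta+\eta<1$, put $w_{\theta,\eta}(x,y)=x^\theta y^{-\eta}$ and
$$\mu(\theta,\eta)=\frac{N+1}{N-1}\left(\frac{\lambda}{\theta\eta(1-\theta-\eta)}+\frac{2e^{-\Lambda/16}}{(1-2^{-\theta})(1-2^{-\eta})}\right).$$
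If $l\equiv-\infty$, there are no low obstacles and the second summand is omitted.

**Lemma 4.** *(a) If $\mu(\theta,\eta)\le\mu<1$, then*
$$E\sum_{\text{chains from }z}w_{\theta,\eta}(\mathrm{end})\le\frac{\mu}{1-\mu}\,w_{\theta,\eta}(z).$$

*(b) Let $\eta<\theta<1/2$, $\mu(\theta,\theta)\vee\mu(\theta,\eta)\le\mu<1$ and $L\in\mathbb N$. Let $\sum'$ run over the chains from $z$ that contain an obstacle whose lower side has height $n>L$. Then*
$$E\,{\sum}'\,w_{\theta,\theta}(\mathrm{end})\le(1-\mu)^{-2}L^{\eta-\theta}\,w_{\theta,\eta}(z).$$

*Proof.* We first prove the one-step estimate
$$E\sum_{R\text{ accessible from }(x,y)}w_{\theta,\eta}(e(R))\le\mu(\theta,\eta)\,w_{\theta,\eta}(x,y). \tag{7}$$
As $k',n\ge N$, we have $w_{\theta,\eta}(e(R))\le\frac{N+1}{N-1}(k')^\theta n^{-\eta}$. It is therefore enough to sum $(k')^\theta n^{-\eta}$.

The high obstacle of $v=(k,n)$ is present and accessible exactly when $k\le x$ and $A_v\ge k(n\vee y)$. For it, $(k')^\theta n^{-\eta}=A_v^\theta n^{-\theta-\eta}$. Integrating (4) gives
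$$E[A_v^\theta;\,A_v\ge t]\le\frac{\lambda t^{\theta-1}}{1-\theta},\qquad t\ge|v|.$$
Hence the high obstacles contribute at most
$$\frac\lambda{1-\theta}\sum_{k\le x}k^{\theta-1}\sum_{n\ge1}n^{-\theta-\eta}(n\vee y)^{\theta-1}
\le\frac{\lambda x^\theta y^{-\eta}}{(1-\theta)\theta}\Big(\frac1{1-\theta-\eta}+\frac1\eta\Big)
=\frac{\lambda x^\theta y^{-\eta}}{\theta\eta(1-\theta-\eta)}.$$
The low obstacles contribute at most
$$e^{-\Lambda/16}\sum_{2^r\le x}2^{(r+1)\theta}\sum_{2^{s+1}\ge y}2^{-s\eta}\le e^{-\Lambda/16}\,\frac{(2x)^\theta}{1-2^{-\theta}}\cdot\frac{(y/2)^{-\eta}}{1-2^{-\eta}}.$$
This proves (7).

Label the potential high obstacles by their sites and the low ones by their pairs $(r,s)$. Consider the contribution of a fixed list of distinct labels to either sum in the lemma. It is the product of two factors:

- the indicator that the listed low obstacles are present, which is non-increasing in the variables $X_v$;
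- a non-negative function of the listed $A_v$, which is non-decreasing, because increasing $A_v$ only enlarges $k'$ and $n'$.

By Harris' inequality [12], such functions of independent variables are negatively correlated. For an upper bound we may thus take the low obstacles independent of the high ones. All obstacles are then independent, and (7) can be applied conditionally at each step of a chain, starting with the last.

Chains of length $d$ therefore contribute at most $\mu^dw_{\theta,\eta}(z)$, which gives (a).

For (b), split the chain after an obstacle $R$ with $n>L$. Its continuations, including the empty one, contribute at most $(1-\mu)^{-1}w_{\theta,\theta}(e(R))$. Also $w_{\theta,\theta}(e(R))\le L^{\eta-\theta}w_{\theta,\eta}(e(R))$. Summing over the initial parts as in (a) completes the proof. ∎

**Theorem 1.** *For every $\lambda\in(0,1/27)$ there are constants $\Lambda$ and $D$ with the following property. If an independent double array satisfies (3), then there is a path $\gamma$ with look-ahead $K(t)=\lceil(1+\ln t)^D\rceil$ such that, almost surely, for all large $i$,*
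$$l(|\gamma_i|)\le M_{\gamma_i}\le u(|\gamma_i|)\qquad\text{and}\qquad\rho(\gamma_i)\le(\ln|\gamma_i|)^5 .$$
*In particular, $\gamma$ is exhaustive.*

*Proof.* Take $h(y)=y$, $\theta=1/3$ and $\eta=1/3-\kappa$. Since $27\lambda<1$, we can choose $\kappa>0$ small and $\Lambda$ large, both depending only on $\lambda$, and then $N$ large, so that $\mu(\theta,\theta)\vee\mu(\theta,\eta)<1$. Put $D=6+2/\kappa$. Note that $w_{\theta,\theta}\ge1$ on $T$.

*Step 1: the boundary of $S$ stays near the diagonal.* By Lemma 4(a), for large $b$,
$$P\big((\lceil2^b/b^4\rceil,2^b)\in S\big)\le Cb^{-4/3}.$$
The Borel–Cantelli lemma and the monotonicity of $f$ show that, almost surely,
$$\frac{j}{2(\log_2j)^4}\le f(j)\le j\qquad\text{for all large }j. \tag{8}$$

*Step 2: membership in $S$ can be checked locally.* Let $L_b=\lceil2^{b+1}b^{2/\kappa}\rceil$. Consider the event that some chain from $(2^{b+1},2^b)$ ends in $T$ and contains an obstacle with $n>L_b$. By Lemma 4(b), its probability is at most $C(2^b/L_b)^\kappa\le Cb^{-2}$. Almost surely it fails for all large $b$.

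For such $b$, let $(x,y)\in S\setminus T$ with $2^b\le y<2^{b+1}$. Take a shortest chain from $(x,y)$ ending in $T$. It is also a chain from $(2^{b+1},2^b)$, so all its obstacles have $n\le L_b$.

The first obstacle has $k\le x\le L_b$. Each later one is accessible from an exit $(x',y')\notin T$, so it has $k\le x'<y'\le L_b$. Thus all lower left corners in the chain belong to $[1,L_b]^2$.

*Step 3: the path.* At $z=(m,j)$, let $\gamma$ step up in either of two cases:

- $m+1\ge j$;
- some chain from $(m+1,j)$ ends in $T$ and has all its lower left corners in $W(K(|z|)z)$.

Otherwise let it step right. This path has look-ahead $K$. It always has $m\le j$, so $j\to\infty$.

We check that it obeys (5) for large $j$. This is clear if $(m+1,j)\notin S$ or $(m+1,j)\in T$. In the remaining case (8) gives $j>m\ge j/(\ln j)^5$. With $2^b\le j<2^{b+1}$,
$$K(|z|)\,j\ge K(|z|)\,m\ge j(\ln j)^{1+2/\kappa}\ge L_b .$$
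By Step 2 the path steps up, as (5) requires.

By Lemma 3, the path eventually avoids all obstacles and satisfies (6). Together with (8), this gives the bound on $\rho$. Lemma 2 completes the proof. ∎

The first consequence removes the gap between the weak and the strong law.

**Corollary 1.** *Let the array be i.i.d., and suppose that $M_{(t,1)}-a_t\to0$ in probability. Then there is an exhaustive path with polylogarithmic look-ahead along which $Y_{\gamma_i}\to0$ a.s.*

*Proof.* Let $Q(p)=\inf\{x:P(X_{1,1}>x)\le p\}$. Take $\lambda=1/28$ and $\Lambda$ from Theorem 1. Then (3) holds for large $t_0$ with $u(t)=Q(\lambda/t)$ and $l(t)=Q(\Lambda/t)$.

For each $\varepsilon>0$, convergence in probability gives
$$tP(X_{1,1}>a_t+\varepsilon)\to0,\qquad tP(X_{1,1}>a_t-\varepsilon)\to\infty .$$
Hence $l(t)\ge a_t-\varepsilon$ and $u(t)\le a_t+\varepsilon$ for large integers $t$. ∎

The second consequence is a counterpart of Proposition 1 without condition (2).

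**Corollary 2.** *Let the $X_v$ be independent with $\tau_\varphi(X_v)\le g(\ln|v|)$, where $g$ is positive and non-decreasing. Let $a_t=g(\ln t)\psi^{-1}(\ln t)$. There is an exhaustive path with polylogarithmic look-ahead such that, almost surely, for all large $i$,*
$$Y_{\gamma_i}^+\le\frac{4\,g(\ln|\gamma_i|)}{q_\varphi(\psi^{-1}(\ln|\gamma_i|))}.$$
*Thus $Y^+_{\gamma_i}\to0$ a.s. if $g(\psi(x))=o(q_\varphi(x))$. For bounded $g$ this holds for every $N$-function $\varphi$.*

*Suppose in addition that $g\equiv1$ and that, for each $\varepsilon>0$, $\inf_vP(X_v>x)\ge e^{-\psi(x+\varepsilon)}$ for all large $x$. Then the path can be chosen so that $Y_{\gamma_i}\to0$ a.s.*

*Proof.* By Lemma 1, the function $u(t)=g(\ln t)\psi^{-1}(\ln t+4)$ satisfies (3) with $\lambda=e^{-4}<1/27$. By convexity,
$$\psi^{-1}(y+c)-\psi^{-1}(y)\le c/q_\varphi(\psi^{-1}(y)),\qquad y,c>0. \tag{9}$$
Theorem 1 with $l\equiv-\infty$ gives the first part.

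For the second part take $l(t)=\sup\{x:\inf_vP(X_v>x)\ge\Lambda/t\}$. It satisfies (3), and $l(t)\ge\psi^{-1}(\ln(t/\Lambda))-\varepsilon$ for large $t$. By (9), $\liminf(l(t)-a_t)\ge0$. ∎

## 4 On optimal convergence rates

In this section the array is i.i.d. with distribution function $F$. Whenever $\xi_z$ from (1) is used, $F$ is assumed continuous. The variables $-\ln(1-F(X_v))$ are then standard exponential. In proofs about $\xi_z$ we may therefore take the $X_v$ themselves to be standard exponential, so that $\xi_z=M_z-\ln|z|$.

**Theorem 2.** *Let $F$ be continuous. There is a constant $c^*\in[0,\ln27]$, not depending on $F$, such that almost surely*
$$\inf_\gamma\ \limsup_{i\to\infty}\xi_{\gamma_i}=c^*,$$
*where the infimum is over all paths. Moreover, for every $c>\ln27$ there is an exhaustive path with polylogarithmic look-ahead along which, almost surely, $-C\le\xi_{\gamma_i}\le c$ eventually.*

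*Proof.* The last statement is Theorem 1 with $\lambda=e^{-c}$, $u(t)=\ln(t/\lambda)$ and $l(t)=\ln(t/\Lambda)$.

By König's lemma, the existence of a path with $\xi_{\gamma_i}\le c$ for all $i\ge i_0$ is a measurable event. So the infimum is a random variable. The first row and the first column are a.s. unbounded, so finitely many variables affect only finitely many $M_z$. By Kolmogorov's zero-one law, the infimum is a constant $c^*\le\ln27$.

It remains to prove $c^*\ge0$. Fix $\nu>1$. The variables $U_v=-\ln F(X_v)$ are standard exponential. Call $z$ *free* if $\min_{v\le z}U_v\ge\nu/|z|$. Since $-\ln F\ge1-F$, every site with $\xi_z\le-\ln\nu$ is free. We show that almost surely no path is eventually free.

Fix $k_0$, put $J_{k_0}=1$, and for $k>k_0$ define
$$V_k=J_{k-1}\min_{n\le J_{k-1}}U_{k,n},\qquad J_k=\Big\lceil J_{k-1}\Big(1\vee\frac{\nu}{kV_k}\Big)\Big\rceil .$$
As $J_{k-1}$ depends only on the preceding columns, the $V_k$ are i.i.d. standard exponential. The independent variables $Z_k=(\ln(\nu/(kV_k)))^+$ satisfy
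$$P(Z_k>x)=1-\exp(-\nu e^{-x}/k),\qquad x\ge0 .$$
Hence $EZ_k=\nu/k+O(k^{-2})$ and $EZ_k^2\le2\nu/k$. Since $\sum EZ_k^2/(\ln k)^2<\infty$, Kolmogorov's strong law gives $\sum_{k_0<i\le k}Z_i\sim\nu\ln k$. Consequently, almost surely and for every $k_0$,
$$\liminf_{k\to\infty}\frac{\ln J_k}{\ln k}\ge\nu .$$

Consider a path with $m\to\infty$ whose sites with $m>k_0$ are all free. We claim that its sites $(k,j)$, $k\ge k_0$, satisfy $j\ge J_k$. By induction, $j\ge J_{k-1}$. Freeness then gives $V_k/J_{k-1}\ge\nu/(kj)$, and the claim follows because $j$ is an integer.

Thus an eventually free path with $m\to\infty$ has $j\to\infty$ and $\liminf\ln j/\ln m\ge\nu$. By symmetry, one with $j\to\infty$ has $m\to\infty$ and $\liminf\ln m/\ln j\ge\nu$. At least one coordinate tends to infinity, so both inequalities hold, which is impossible. Hence $c^*\ge-\ln\nu$ for every $\nu>1$. ∎

The next theorem shows that bounded look-ahead is not enough. It also shows that no bounded look-ahead improves on inspecting the next row and the next column.

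**Theorem 3.** *Let $F$ be arbitrary, let $u$ be non-decreasing, and let $p_t=1-F(u(t))\to0$. Put $B(\gamma)=\{M_{\gamma_i}>u(|\gamma_i|)\text{ i.o.}\}$.*

*(a) If $\gamma$ has no look-ahead, then $P(B(\gamma))$ is $0$ or $1$ according as $\sum p_t$ converges or diverges.*

*(b) If $\sum tp_t^2<\infty$, then $P(B(\gamma))=0$ for the greedy path.*

*(c) If $\sum tp_t^2=\infty$, then $P(B(\gamma))=1$ for every path with bounded look-ahead.*

*Proof.* (a) Each row or column is chosen before it is observed. So the variables, listed in the order in which they join the window, form an i.i.d. sequence. The maximum of its first $|\gamma_i|$ terms is $M_{\gamma_i}$.

In the convergent case apply Proposition 2. In the divergent case apply it to $u(2t)$, and note that every interval $[t,2t]$ contains some $|\gamma_i|$.

(b) When deciding at $\gamma_i=(m,j)$, the greedy rule has inspected the set $W(m+1,j+1)\setminus\{(m+1,j+1)\}$. These sets increase with $i$ and have at most $3|\gamma_i|$ elements. Each newly inspected site is determined by the values seen earlier. Hence the values, in order of inspection, form an i.i.d. sequence $\zeta_1,\zeta_2,\dots$

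Suppose that $M_{\gamma_i}>x\ge X_{1,1}$. At some earlier step the accepted row or column contained a value above $x$. The rejected one, which is disjoint from it, then contained such a value too. So at least two of $\zeta_1,\dots,\zeta_{3|\gamma_i|}$ exceed $x$.

Almost surely $X_{1,1}\le u(2^r)$ for large $r$. For such $r$, an exceedance with $2^r\le|\gamma_i|<2^{r+1}$ forces two of the first $6\cdot2^r$ terms above $u(2^r)$. This has probability at most $18\cdot4^rp_{2^r}^2$. Since $p_t$ is monotone, $\sum_r4^rp_{2^r}^2$ converges exactly when $\sum tp_t^2$ does. The Borel–Cantelli lemma gives (b).

(c) We start with an arbitrary look-ahead $K$. Enlarging $K$, assume that it has a constant value $K_r$ on each interval $[2^r,2^{r+1})$. Let $z=(m,j)$ be the first site of the path with $|z|\ge2^r$, so that $|z|<2^{r+1}$.

Let $\mathcal F_r$ be generated by the path up to $z$ and the variables in $W(K_rz)$. These $\sigma$-fields increase. Given $\mathcal F_r$, the variables outside $W(K_rz)$ are i.i.d. with distribution $F$.

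The strips
$$(K_rm,2K_rm]\times[1,j]\qquad\text{and}\qquad[1,m]\times(K_rj,2K_rj]$$
are disjoint, lie outside $W(K_rz)$, and contain at least $K_r2^r$ sites each. Consider the first site of the path with first coordinate $2K_rm$ or second coordinate $2K_rj$. Its window contains one of the strips and has area at most $t_r=8K_r^22^r$.

Let $B_r$ be the event that $M_{\gamma_i}>u(|\gamma_i|)$ for some $i$ with $2^r\le|\gamma_i|\le t_r$. It occurs whenever both strips contain a value above $u(t_r)$. Therefore
$$P(B_r\mid\mathcal F_r)\ge\tfrac14\big(1\wedge K_r2^rp_{t_r}\big)^2,\qquad\text{and}\qquad B_r\in\mathcal F_{r'}\ \text{ if }\ 2^{r'}\ge t_r. \tag{10}$$

If $K$ is bounded, take it to be a constant power of two, so that $t_r=2^{r+r_0}$. The lower bounds in (10) then have a divergent sum along some residue class modulo $r_0$. Lévy's conditional Borel–Cantelli lemma, applied along this class, proves (c). ∎

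**Remark 2.** For continuous $F$ the greedy path is a.s. exhaustive. If its first coordinate stopped at $m$, then $X_{1,j+1}<\max_{n\le j}X_{m+1,n}$ for all large $j$. But the events that $X_{1,j+1}$ is a record of the sequence $X_{1,1},X_{m+1,1},X_{1,2},X_{m+1,2},\dots$ are independent and have probabilities $1/(2j+1)$. So infinitely many of them occur. The second coordinate is treated in the same way.

Define the iterated logarithm constant of a path by
$$\Delta(\gamma)=\limsup_{i\to\infty}\frac{\xi_{\gamma_i}}{\ln\ln|\gamma_i|}.$$

**Corollary 3.** *Let $F$ be continuous. Each path without look-ahead has $\Delta=1$ a.s., and the greedy path has $\Delta=1/2$ a.s. Each path with look-ahead $K(t)=O((\ln t)^\beta)$, $0\le\beta<1/2$, has $\Delta\ge1/2-\beta$ a.s.*

*Proof.* Take $p_t=t^{-1}(\ln t)^{-\alpha}$ for large $t$. The first two statements follow from Theorem 3.

For the third, let $0<\alpha<1/2-\beta$ and take $K_r$ of order $r^\beta$. The lower bound in (10) has order $r^{-2\alpha-2\beta}$, and $\log_2t_r=r+O(\ln r)$. Apply Lévy's lemma along $r=\lfloor s^{1+\varepsilon}\rfloor$ for large integers $s$, where $\varepsilon>0$ satisfies $(1+\varepsilon)(2\alpha+2\beta)<1$. ∎

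So a power of the logarithm cannot be avoided in the look-ahead of Theorem 1. The last theorem shows the same for the side ratio, and gives the exact exponent.

**Theorem 4.** *Let $F$ be continuous and $\beta>0$. Let $\Gamma_\beta$ be the set of paths with $\rho(\gamma_i)\le(\ln|\gamma_i|)^\beta$ for all large $i$. Then, almost surely,*
$$\inf_{\gamma\in\Gamma_\beta}\Delta(\gamma)=(1-\beta)^+ .$$

*Proof.* We work with standard exponential variables and $u(t)=\ln t+\alpha\ln\ln t$, $\alpha>0$.

*Lower bound.* Theorem 2 gives $\Delta\ge0$ for all paths, so let $\beta<1$ and $\alpha<1-\beta$. Put $t_b=4^b(2b)^\beta$. The events that the square $(2^{b-1},2^b]^2$ contains a value above $u(t_b)$ are independent. Their probabilities have order $b^{-\alpha-\beta}$, so infinitely many occur.

Every $\gamma\in\Gamma_\beta$ is exhaustive and hence has a site $z$ with $m\wedge j=2^b$. For large $b$ it satisfies $|z|=4^b\rho(z)\le4^b(\ln|z|)^\beta$, which implies $|z|\le t_b$. Its window contains the square. Thus $M_z>u(|z|)$ infinitely often along $\gamma$, and $\Delta(\gamma)\ge\alpha$.

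*Upper bound.* Let $\alpha>(1-\beta)^+$. Choose $\beta'\in(0,\beta)$ and $\theta\in(0,1/2)$ with $\alpha+2\beta'\theta>1$. Choose also $\eta\in(\theta,1-\theta)$. Use the construction of Section 3 with
$$l\equiv-\infty,\qquad h(y)=y(1+\ln y)^{\beta'}.$$
Condition (3) holds with $\lambda=(\ln t_0)^{-\alpha}$. For large $t_0$, both $\mu(\theta,\theta)$ and $\mu(\theta,\eta)$ are therefore at most $1/2$.

Let $z_b=(\lceil2^bb^{-\beta'}\rceil,2^b)$, which is not in $T$. For the first step of a chain from $z_b$, the proof of (7) uses (4) only with $t\ge2^b$. In that range $\lambda$ can be replaced by $(b\ln2)^{-\alpha}$. Hence
$$E\sum_{\text{chains from }z_b}w_{\theta,\theta}(\mathrm{end})\le Cb^{-\alpha-\beta'\theta},\qquad E\sum_{\text{chains from }z_b}w_{\theta,\eta}(\mathrm{end})\le2^{-b(\eta-\theta)}.$$
At points of $T$ with $y\ge2^{b/2}$ we have $w_{\theta,\theta}\ge b^{\beta'\theta}/C$. At points of $T$ with $y<2^{b/2}$ we have $w_{\theta,\eta}\ge2^{-b(\eta-\theta)/2}$. Markov's inequality gives
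$$P(z_b\in S)\le Cb^{-\alpha-2\beta'\theta}+2^{-b(\eta-\theta)/2},$$
which is summable. So, almost surely, for all large $j$,
$$C^{-1}j(\ln j)^{-\beta'}\le f(j)\le Cj(\ln j)^{\beta'} .$$
By Lemma 3, the path obeying (5) belongs to $\Gamma_\beta$ and eventually avoids all obstacles. By Lemma 2, it has $\Delta\le\alpha$. Letting $\alpha$ tend to $(1-\beta)^+$ along sequences in the two bounds completes the proof. ∎

## 5 Theoretical examples

**Example 1.** Let the $X_v$ be independent standard Gaussian variables and $a_t=\sqrt{2\ln t}$. Here $-\ln(1-F(x))=x^2/2+\ln x+O(1)$. With $t=|z|$, the level $\xi_z=\alpha\ln\ln t+O(1)$ therefore corresponds to
$$\sqrt{2\ln t}\;Y_z=(\alpha-\tfrac12)\ln\ln t+O(1).$$
The upper limit of $\sqrt{2\ln t}\,Y_z/\ln\ln t$ is thus $3/2$ over all windows. It is $1/2$ along a deterministic path, as in [16], and $0$ along the greedy path. Along the path of Theorem 2 the ratio converges to $-1/2$, and in fact
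$$M_{\gamma_i}=\sqrt{2\ln t}-\frac{\ln\ln t+O(1)}{2\sqrt{2\ln t}}\quad\text{a.s.},\qquad t=|\gamma_i|.$$

**Example 2.** Let the $X_v$ be i.i.d. and symmetric, with $P(X_v>x)=\frac12e^{-\psi(x)}$ for $x\ge0$, and let $a_t=\psi^{-1}(\ln t)$. Power functions $\psi$ give the reflected Weibull arrays of [1].

Since $q_\varphi\to\infty$, the centered maxima converge in probability. By Corollary 1, for every $N$-function $\psi$ there is an exhaustive path along which $Y_{\gamma_i}\to0$ a.s.

For $u(t)=a_t+\varepsilon$, substitute $t=e^{\psi(x)}$. The series $\sum tp_t^2$ converges exactly when
$$\int_0^\infty q_\varphi(x)\,e^{-2(\psi(x+\varepsilon)-\psi(x))}\,dx<\infty .$$
The difference in the exponent lies between $\varepsilon q_\varphi(x)$ and $\varepsilon q_\varphi(x+\varepsilon)$. As in Remark 1, the integral is finite for all $\varepsilon>0$ if and only if $q_\varphi(x)/\ln x\to\infty$.

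By Theorem 3, some path with bounded look-ahead has $Y^+_{\gamma_i}\to0$ a.s. if and only if (2) holds with constant $g$. For these arrays, the condition of [1] marks exactly the point beyond which unbounded look-ahead is needed.

**Example 3.** Let the variables $X_v+1$ be independent Poisson with mean one, and let $\varphi(x)=e^{|x|}-1-|x|$. Then $\tau_\varphi(X_v)=1$,
$$\psi(x)=(1+x)\ln(1+x)-x,\qquad q_\varphi(x)=\ln(1+x),\qquad x\ge0,$$
so (2) fails for $g\equiv1$. By Stirling's formula, $P(X_v=x)$ has order $x^{-1/2}e^{-\psi(x)}$ for large integers $x$.

Let $a_t=\psi^{-1}(\ln t)$ and $c>0$. The number of integers $t$ with $a_t+c<x$ has order $e^{\psi(x-c)}$, that is, $x^{-c}e^{\psi(x)}$. So $\sum_tP(X_v>a_t+c)$ converges exactly when $\sum_xx^{-1/2-c}$ does.

By Theorem 3(a), $\limsup Y_{\gamma_i}=1/2$ a.s. along every deterministic path. The conclusion of Proposition 1 is therefore false for this array. Nevertheless, Corollary 2 provides an exhaustive path along which $Y^+_{\gamma_i}\to0$ a.s.

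## 6 Conclusions and future studies

For continuous i.i.d. double arrays, the iterated logarithm term in the running maximum depends on how the window grows. It is halved by inspecting the next row and column, and no bounded look-ahead does better. Polylogarithmic look-ahead removes it. The same construction gives convergence along a path for independent $\varphi$-subgaussian arrays under the assumptions of Corollary 2, which include no integral condition.

The following problems are left open:

- the value of $c^*$, for which only $0\le c^*\le\ln27$ is proved;
- the critical exponent of the look-ahead needed to keep $\xi_z$ bounded, which is finite and at least $1/2$;
- extensions to dependent arrays and to more than two indices.
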